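# Order Effects in Inductive Inference: An Axiomatic Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictor ranks eventualities given a sequence of past cases. The combination axiom of Gilboa and Schmeidler says that a comparison supported by each of two databases is supported by the two together. We impose it on concatenation and ask how the order of the cases can then matter. If the Archimedean axiom holds for both earlier and later evidence, order cannot matter at all. If that axiom is relaxed, then, on a solvable domain with at least four eventualities, order can matter in exactly one way: support is added up, and at each step the running total is multiplied by a factor that depends on the two consecutive cases. In continuous time, where solvability can be derived, only exponentially weighted sums survive. The results axiomatize forgetting in kernel and likelihood methods from qualitative rankings.

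## 1 Introduction

Evidence arrives in some order, and predictors often care which. The theory of Gilboa and Schmeidler (2003, henceforth GS) sets this aside by modeling memory as a set of cases. They liken this choice to exchangeability, and count it as one of two sources of their additive formula. The other is the combination axiom. Is the first source needed? And which ways of attending to order are compatible with the second? Three examples will fix ideas.

**Example 1:** A gambler watches a roulette wheel that she believes does not wear out. She ranks the numbers by how often they have come up.

**Example 2:** A forecaster ranks models of inflation by log-likelihood. Since the economy drifts, she multiplies all scores by 0.99 each quarter before adding the new observation.

**Example 3:** A physician ranks diagnoses using test results from several laboratories. While the results come from one laboratory, she adds up their support. Whenever the laboratory changes, she marks down everything seen so far, and the less alike the two laboratories are, the more she marks it down.

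All three predictors satisfy the combination axiom in sequential form: if $x$ is more plausible than $y$ given each of two histories, it remains so when one history follows the other. Only the first ignores order.

**The prediction rule** Let $v(x,c)$ be the support that case $c$ gives to eventuality $x$. Let $\delta(c,d)>0$ be the factor applied to accumulated evidence when $c$ is immediately followed by $d$. Given $c_1\cdots c_n$, with $c_n$ the most recent case, rank eventualities by

$$(\circ)\qquad \sum_{i=1}^n \delta(c_i,c_{i+1})\cdots\delta(c_{n-1},c_n)\,v(x,c_i).$$

A past case thus bears on the present through the chain of cases that connects them. Each of the examples has this form, and $\delta\equiv1$ gives the GS rule.

**Axiomatization** The Archimedean axiom of GS says that enough copies of one database outweigh any other. With sequences, the copies may come before or after the other database. Our first result is that if both versions hold, the combination axiom makes order irrelevant. This requires neither diversity nor transitivity.

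Our second result replaces the Archimedean axiom by a condition that lets evidence fade. With at least four eventualities and a solvability assumption, the axioms are then equivalent to $(\circ)$. The combination axiom therefore forces three things: additivity, a discount common to all eventualities, and the dependence of that discount on adjacent cases only.

**Axiomatization of exponential forgetting** Our third result concerns evidence that flows in continuous time. Solvability then follows from continuity, a diversity axiom, and the ability of new evidence to overturn old. The rule must be an exponentially weighted integral, whose rate depends only on what is currently observed.

**Methodological remarks** Billot, Gilboa, Samet, and Schmeidler (2005) define probabilistic beliefs on sequences, but postulate invariance under permutations. O'Callaghan (2021) weakens the diversity axiom of GS and keeps unordered memories. The closest result on timing that we know is Proposition 1 of Hamze Bajgiran and Owhadi (2021), which derives exponential weights. It takes numerical beliefs over sets of dated signals as given, and requires the belief given a union to be an average of the beliefs given its parts. Here the data are ordinal, and histories are combined only end to end. Nor do we assume the separability conditions of Koopmans (1960). In Example 3, which of two pasts is more favorable to $x$ can depend on what comes next.

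Section 2 treats sequences of cases, and Section 3 treats continuous time. Section 4 examines the assumptions, and Section 5 offers other readings of the model. All proofs appear in the appendix.

## 2 Model and Results

### 2.1 The framework

Let $X$ and $\mathbb C$ be nonempty sets of *eventualities* and *cases*. A *history* is a finite sequence of cases, with repetitions allowed. We write $uw$ for $u$ followed by $w$, and $u^l$ for $l$ copies of $u$. Each history $w$ induces a relation $\succsim_w$ on $X$, with strict part $\succ_w$ and symmetric part $\approx_w$. The empty history $\varnothing$ ties all eventualities. A *list* is a quadruple $(x,y,z,t)$ of distinct eventualities.

The following structural assumption is used for Theorem 3 only.

**Solvability Assumption:** $|X|\ge4$, and no single case ties all eventualities. For every list $(x,y,z,t)$ and all histories $u_1,u_2,u_3$:

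- *(forward)* some $w$ satisfies $x\approx_{u_1w}y$, $\ y\approx_{u_2w}z$, and $z\approx_{u_3w}t$;
- *(backward)* some $w$ satisfies $x\approx_{wu_1}y$, $\ y\approx_{wu_2}z$, and $z\approx_{wu_3}t$.

It says that evidence on three separate comparisons can be offset exactly, by later or by earlier evidence.

### 2.2 The axioms

**A1 Order:** Each $\succsim_w$ is a weak order.

**A2 Combination:** If $x\succsim_u y$ and $x\succsim_w y$, then $x\succsim_{uw}y$. The conclusion is strict if either premise is.

**A3 Archimedean Axiom:** If $x\succ_u y$, then for every history $w$:

- **(F)** $x\succ_{wu^l}y$ for some $l$;
- **(B)** $x\succ_{u^lw}y$ for some $l$.

**A4 Diversity:** Every strict ordering of at most four eventualities is induced by some history.

These are the GS axioms with concatenation in place of union. Predictors who forget typically violate A3(B), because early copies of $u$ count for little. The next axiom asks only that evidence accumulate when it does not fade.

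**A5 Accumulation:** Let $x,y,z$ be distinct, and let $a_1,a_2,\dots$ be histories such that $y\succ_{a_1}z$ and, for all $k$,

$$y\approx_{a_ka_{k+1}}z,\qquad x\succsim_{a_k}y,\qquad x\succsim_{a_k}z .$$

Then for every history $u$ there is an $l$ with $x\succ_{ua_1\cdots a_l}y$.

Each $a_{k+1}$ exactly undoes $a_k$ in the contest between $y$ and $z$, which shows that the blocks are not getting weaker. Since $x$ is at the top in every block, it should eventually prevail.

### 2.3 The main results

**Theorem 1:** *Suppose that every $\succsim_w$ is complete. The following are equivalent:*

*(i) A2 and A3 hold;*

*(ii) for all $x,y\in X$ there is $v^{xy}:\mathbb C\to\mathbb R$ such that $x\succsim_{c_1\cdots c_n}y$ iff $\sum_i v^{xy}(c_i)\ge0$.*

*In particular, under (i), permuting a history never changes the ranking.*

**Corollary 2:** *Under A1–A4, the rankings are represented by $(\circ)$ with $\delta\equiv1$.*

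We now allow order to matter.

**Theorem 3:** *Under the solvability assumption, the following are equivalent:*

*(i) A1, A2, and A5 hold;*

*(ii) there are $v:X\times\mathbb C\to\mathbb R$ and $\delta:\mathbb C\times\mathbb C\to(0,\infty)$ such that $(\circ)$ represents the ranking given every history.*

***Furthermore***, *$(v',\delta')$ represents the same rankings iff there are $\lambda:\mathbb C\to(0,\infty)$ and $\beta:\mathbb C\to\mathbb R$ with*

$$v'(x,c)=\lambda(c)v(x,c)+\beta(c),\qquad \delta'(c,d)=\delta(c,d)\,\lambda(d)/\lambda(c).$$

Thus the rankings identify the product of $\delta$ around any cycle of cases, such as $\delta(c,c)$ or $\delta(c,d)\delta(d,c)$.

### 2.4 Notes on the proofs

GS count cases and separate convex sets of count vectors. That method presupposes that order is irrelevant, so we need different ones.

Theorem 1 starts from the identity $(uw)^lu=u(wu)^l$, which together with A3 gives invariance under cyclic shifts. This makes any two histories comparable as evidence, and the construction of Hölder (1901) then measures them (see Fuchs (1963) for semigroup versions). The result is a relative, in a setting without inverses, of Conrad's (1959) theorem that Archimedean right-ordered groups are commutative.

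Under the assumptions of Theorem 3, two histories need not be comparable. We therefore fix an infinite stream of cases and consider observers who join it with different pasts. Whenever one observer is indifferent between $x$ and $y$, we ask another for her ranking. By A2 her answer is always the same, so the observers are ordered. With four eventualities, transitivity turns these orders into a generalized associativity equation, which we solve as in Aczél, Belousov, and Hosszú (1960). This yields an additive scale. Backward solvability shows that appending a case can only rescale it, and the rescaling factor is $\delta$.

### 2.5 Mathematical comments

Both halves of A3 are needed in Theorem 1. The rule $(\circ)$ satisfies A3(F) when $\delta\equiv1/2$, and A3(B) when $\delta\equiv2$. Invariance under cyclic shifts is not enough either: Kozachinskiy (2022) uses ordered free groups to partition words into two classes that are closed under concatenation and cyclic shifts, but not under permutations.

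Solvability leaves room for arbitrary dependence on pairs. In Example 3, let $X$ be finite, and let a case consist of a laboratory and any nonconstant vector of support. Let $\delta$ be any positive function of the two laboratories. Each solvability requirement is then met by a history with at most one case.

Forward solvability alone does not suffice. A later case could then alter the meaning of an earlier one, as well as its weight.

**Proposition 4:** *Theorem 3 is false if backward solvability is omitted.*

## 3 Axiomatization of Exponential Forgetting

### 3.1 Continuous time

In this section the elements of $\mathbb C$ are *regimes*. A regime describes what is observed at an instant, for example the arrival rates of various kinds of cases. Write $c^\tau$ for a spell of regime $c$ lasting $\tau\ge0$. A history $c_1^{\tau_1}\cdots c_n^{\tau_n}$ is identified with the corresponding step function $h:[0,T)\to\mathbb C$. Axioms A1–A3 keep their wording, and we add two.

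**A4′ Diversity of Regimes:** For every list $(x,y,z,t)$ there is a regime $c$ such that $x\succ y\succ z\succ t$ given $c^\tau$, for all $\tau>0$.

**A6 Continuity:** For all $x,y$ and $c_1,\dots,c_n$, the set of $(\tau_1,\dots,\tau_n)$ for which $x\succ y$ given $c_1^{\tau_1}\cdots c_n^{\tau_n}$ is open in $[0,\infty)^n$.

**Theorem 5:** *Suppose that $|X|\ge4$ and that A3(F) and A4′ hold. The following are equivalent:*

*(i) A1, A2, and A6 hold;*

*(ii) there are $v:X\times\mathbb C\to\mathbb R$ and $r:\mathbb C\to\mathbb R$ such that every $\succsim_h$ is represented by*

$$(*)\qquad \int_0^T v(x,h(s))\exp\Big(-\int_s^T r(h(s'))\,ds'\Big)\,ds .$$

***Furthermore***, *$r$ is unique, and $v$ is unique up to a positive factor and the addition of a constant to each column.*

No solvability is assumed, and $\mathbb C$ may be finite. Under $(*)$, A4′ says that each list is strictly ordered by some column of $v$, and A3(F) holds whenever $r\ge0$.

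Intuitively, dependence on pairs disappears because a very short spell of a third regime can be inserted at any switch. Linearity, for its part, depends on having several eventualities to rank.

**Proposition 6:** *Theorem 5 is false for $|X|=2$, with A4′ read for pairs.*

### 3.2 Kernel and likelihood methods

When $v$ is a kernel and the discount is constant, our formulas rank points as an exponentially weighted density estimator does (see Harvey and Oryshchenko (2012)). When $X$ consists of theories and $v(x,c)=\log p(c|x)$, they give likelihood with a forgetting factor, as in Raftery, Kárný, and Ettler (2010).

GS give an axiomatic reason to use the unweighted versions of these methods. Theorems 3 and 5 give a reason to forget in this particular way. On the domains considered, any method that differs from these formulas in its rankings must violate one of the axioms.

## 4 Discussion of the Axioms

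**Old and new evidence** A3(F) says that a predictor can always be persuaded by new evidence. A3(B) says that a long enough record withstands any given piece of news. By Theorem 1, a predictor who satisfies A1, A2, and A3(F), and who cares about order at all, must give up the latter. There is then a fixed piece of news, and a record favoring $x$ over $y$, such that the news removes that advantage however often the record is repeated.

**Richness** Solvability and A5 are in the tradition of the solvability and standard-sequence conditions of Krantz, Luce, Suppes, and Tversky (1971). A5 is necessary for $(\circ)$, whereas solvability is not. Solvability requires exact ties, and with a constant $\delta<1$ it requires unbounded support. Theorem 3 therefore does not characterize every rule of the form $(\circ)$. Similarly, A4′ asks more than A4.

**Three eventualities** The proofs of Theorems 3 and 5 use four eventualities to obtain associativity. We do not know whether the analogous statements hold for three.

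## 5 Other Interpretations

**Voting** Let cases be ballots and eventualities be candidates. Smith (1973) and Young (1975) assume anonymity in deriving scoring rules. Theorem 1 shows that if a ranking rule is defined on sequences of ballots and satisfies A2 and A3, a ballot's position cannot affect its influence.

**Time preference** Read backwards, a history is a sequence of future situations, and $X$ may be a set of acts. Formula $(*)$ then has a variable discount rate of the kind studied by Uzawa (1968) and Epstein (1983). Here it is derived without comparing two sequences with each other.

## Appendix: Proofs

Let $\sigma^{xy}(w)$ be $1$, $0$, or $-1$ according as $x\succ_wy$, $x\approx_wy$, or $y\succ_wx$. We call it the *sign* of $w$ and omit the superscript when the pair is fixed. By A2, $\sigma(uw)$ is the maximum of $\sigma(u)$ and $\sigma(w)$ if both are nonnegative, and the minimum if both are nonpositive. Hence:

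(1) Attaching a history of nonnegative sign, at either end, cannot lower a sign. Attaching one of nonpositive sign cannot raise it. Attaching a tie changes nothing.

In particular, the conclusions of A3 hold for all large $l$.

### Proof of Theorem 1

That (ii) implies (i) is immediate. Assume (i) and fix $x,y$. If $\sigma$ omits the value $1$ or the value $-1$, take $v^{xy}(c)=\sigma(c)$. Suppose, then, that both values occur.

**Claim 1:** $\sigma(uw)=\sigma(wu)$.

**Proof:** By symmetry it suffices to exclude $\sigma(uw)=1$ and $\sigma(wu)\le0$. In that situation A2 requires $u$ or $w$ to have sign $-1$. If $u$ does, then $(uw)^lu=u(wu)^l$ has sign $-1$ for all $l$, contrary to A3(B). If $w$ does, then $w(uw)^l=(wu)^lw$ has sign $-1$ for all $l$, contrary to A3(F). □

Write $u\unrhd u'$ if $\sigma(uw)\ge\sigma(u'w)$ for all $w$. This relation is transitive. By Claim 1, $u\unrhd u'$ implies $aub\unrhd au'b$.

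**Claim 2:** *The relation $\unrhd$ is complete.*

**Proof:** Otherwise there are $u,u',a,b$ with $\sigma(ua)>\sigma(u'a)$ and $\sigma(u'b)>\sigma(ub)$. The second inequality gives $\sigma(bu')\ge0\ge\sigma(ub)$. Hence

$$\sigma(au\,bu')\ge\sigma(au)>\sigma(u'a)\ge\sigma(u'a\,ub).$$

The two outer histories are cyclic shifts of each other, a contradiction. □

Since $uw$ and $wu$ are comparable, repeated exchanges of adjacent factors show that

(2) $(uw)^n$ lies between $u^nw^n$ and $w^nu^n$ with respect to $\unrhd$.

The two bounds have the same sign, so $\sigma(u^nw^n)=\sigma(uw)$.

Let $P$ be the set of histories of sign $1$, and fix a history $m$ of sign $-1$. For $u\in P$, the last identity shows that $\sigma(u^nm^j)$ depends only on $j/n$. By A2 it is nonincreasing in this ratio and vanishes for at most one ratio. By A3 it takes both values $1$ and $-1$ at positive ratios. Let $f(u)\in(0,\infty)$ be the threshold at which it changes. Then $f$ is monotone on $P$ with respect to $\unrhd$.

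**Claim 3:** *$f(uw)=f(u)+f(w)$ for $u,w\in P$.*

**Proof:** If $j/n<f(u)$ and $k/n<f(w)$, then

$$\sigma(u^nw^nm^{j+k})=\sigma(m^ju^n\,w^nm^k)=1,$$

and likewise $\sigma(w^nu^nm^{j+k})=1$. By (2), $\sigma((uw)^nm^{j+k})=1$. Hence $f(uw)\ge f(u)+f(w)$. Ratios above the thresholds give the reverse inequality. □

For an arbitrary history $u$, A3 provides $p,q\in P$ with $up,qu\in P$. Computing $f(qup)$ in two ways gives

$$f(up)-f(p)=f(qu)-f(q).$$

This number is therefore independent of $p$ and $q$. We call it $f(u)$, which agrees with the earlier definition on $P$.

Given $u,w$, choose $p,q\in P$ with $qu,wp,uwp\in P$. Then $f(q)+f(uwp)=f(qu)+f(wp)$, so $f$ is additive on all histories.

If $\sigma(u)\le0$, then $p\unrhd up$, so $f(u)\le0$. Similarly, $\sigma(u)\ge0$ gives $f(u)\ge0$. If $\sigma(u)=-1$ and $p\in P$, then $\sigma(u^lp)=-1$ for some $l$. Thus $lf(u)+f(p)\le0$, and $f(u)<0$. Since $f>0$ on $P$, we conclude that $\sigma$ is the sign of $f$. Set $v^{xy}(c)=f(c)$. □

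### Proof of Corollary 2

Theorem 1 of GS concerns rankings indexed by finite sets of cases, where every case has infinitely many equivalent (interchangeable) cases. It states that the versions of A1–A4 for disjoint unions imply a representation by $\sum_{c\in M}v(x,c)$, in which equivalent cases have equal columns.

Take $\mathbb C\times\mathbb N$ as the set of cases, and rank given a finite set by listing its first coordinates in any order. Our Theorem 1 makes this well defined. The GS hypotheses follow from A1–A4; in their Archimedean axiom, equivalent memories may be replaced by literal copies. Since $(c,i)$ and $(c,j)$ are equivalent, $v(x,(c,i))$ does not depend on $i$. □

### Preliminaries for Theorems 3 and 5

In these preliminaries $|X|\ge4$, and histories may be discrete or continuous. We use three classical results.

- *Hölder's theorem:* a totally ordered group in which the powers of every element above the identity are unbounded embeds, as an ordered group, in $\mathbb R$. Such a group is called Archimedean.
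- *Cantor's characterization of the line:* a nonempty totally ordered set without endpoints, connected and separable in its order topology, is order-isomorphic to $\mathbb R$.
- *The Poincaré–Miranda theorem* (Miranda (1940)): a continuous $F:[0,1]^k\to\mathbb R^k$ has a zero if each $F_i$ is nonpositive on the face $\theta_i=0$ and nonnegative on the face $\theta_i=1$.

Let $E$ be $\mathbb R^X$ modulo constants, and write $\xi^{xy}=\xi(x)-\xi(y)$ for $\xi\in E$. A *potential* is a map $U$ from histories to $E$ such that $U(\varnothing)=0$ and $U(ab)-U(b)$ represents $\succsim_a$ for all $a,b$. If $U$ is a potential, then so is

$$U_b(a)=U(ab)-U(b).$$

Each of the two proofs constructs a potential $U$ and then compares it with $U_b$.

A *frame* is a nonempty set $\Omega$ with a weak order $\succsim_{pq}$ on $X$ for all $p,q\in\Omega$, subject to two conditions. First, $\succsim_{qp}$ is the reverse of $\succsim_{pq}$. Second, for $x\ne y$, the relation $\ge^{xy}$ defined by

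$$p\ge^{xy}q\iff x\succsim_{pq}y$$

is transitive. It is then a weak order on $\Omega$, whose indifference classes we call *$xy$-levels*.

A frame is *solvable* if, for every list $(x,y,z,t)$, any $xy$-level, $yz$-level, and $zt$-level have a common point. It is *nontrivial* if some pair has two levels. In a nontrivial solvable frame every pair has two levels. Indeed, two points on different $xy$-levels and the same $yz$-level are on different $xz$-levels.

A *representation* is a map $V:\Omega\to E$ such that $V(p)-V(q)$ represents $\succsim_{pq}$. Representations on a subset of $X$ are defined likewise. We normalize all of them to vanish at a fixed point $o\in\Omega$.

**Lemma 1:** *Let $V,V'$ represent a nontrivial solvable frame on $Y\subset X$, where $|Y|\ge3$. Then the range of each $V^{xy}$, $x\neq y$, is a nonzero subgroup of $\mathbb R$, and $V'=\lambda V$ for some $\lambda>0$.*

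**Proof:** For distinct $x,y,z\in Y$, let $A,B,C$ be the ranges of $V^{xy},V^{yz},V^{xz}$. Any two of these coordinates can be prescribed independently. Thus $A+B\subset C$, $C-A\subset B$, and $C-B\subset A$. All three sets contain $0$, so they are one and the same group.

Write $V'^{xy}=f^{xy}(V^{xy})$, with $f^{xy}$ strictly increasing and $f^{xy}(0)=0$. Then

$$f^{xy}(\alpha)+f^{yz}(\beta)=f^{xz}(\alpha+\beta).$$

The three functions therefore coincide and are additive. An increasing additive function on a subgroup of $\mathbb R$ is multiplication by a positive constant. Triples that share a pair have the same constant, so all triples do. □

**Lemma 2:** *Consider a nontrivial solvable frame. For every list $(x,y,z,t)$ there are a totally ordered group $G$ and maps $g^{xy},g^{yz},g^{zt}$ of $\Omega$ onto $G$ such that these maps, together with*

$$g^{xz}=g^{xy}g^{yz},\qquad g^{yt}=g^{yz}g^{zt},\qquad g^{xt}=g^{xy}g^{yz}g^{zt},$$

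*represent the six corresponding orders on $\Omega$. If all these groups are Archimedean, the frame has a representation.*

**Proof:** Let $G$ be the ordered set of $xt$-levels, and let $e$ be the level of $o$. To define $g^{xy}(p)$, take a point on the $xy$-level of $p$ and on the $yz$- and $zt$-levels of $o$, and record its $xt$-level. Define $g^{yz}$ and $g^{zt}$ analogously. By transitivity of the relations $\succsim_{pq}$, these maps are well defined and represent their orders. They are onto, since solvability applies to any three of the pairs $xy,yz,zt,tx$.

For the same reasons, the $xt$-level of a point is a function $\Phi(\alpha,\beta,\gamma)$ of its three coordinates. This function is defined on all of $G^3$, is strictly increasing and onto in each variable, and satisfies

$$\Phi(\alpha,e,e)=\Phi(e,\alpha,e)=\Phi(e,e,\alpha)=\alpha .$$

The $xz$-level of a point depends only on $(\alpha,\beta)$, and $\Phi(\cdot,\cdot,\gamma)$ represents $\ge^{xz}$ for each fixed $\gamma$. Likewise, the $yt$-level depends only on $(\beta,\gamma)$, and $\Phi(\alpha,\cdot,\cdot)$ represents $\ge^{yt}$.

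Put $\alpha\beta=\Phi(\alpha,\beta,e)$ and $\beta*\gamma=\Phi(e,\beta,\gamma)$. From $\Phi(\alpha,\beta,e)=\Phi(e,\alpha\beta,e)$ we obtain

$$\Phi(\alpha,\beta,\gamma)=\Phi(e,\alpha\beta,\gamma)=(\alpha\beta)*\gamma .$$

From $\Phi(e,\beta,\gamma)=\Phi(e,\beta*\gamma,e)$ we similarly obtain $\Phi(\alpha,\beta,\gamma)=\alpha(\beta*\gamma)$. Setting $\beta=e$ shows that the two operations coincide, and associativity follows. The operation has identity $e$ and is strictly increasing and onto in each argument. So $G$ is an ordered group with the stated properties.

If the groups are Archimedean, Hölder's theorem gives the representation $(g^{xt},g^{yt},g^{zt},0)$ on each list. To join these, fix $x,y,z$ and a representation $V_0$ on this triple. Every four-element set $Y\supset\{x,y\}$ has a representation $V_Y$ with $V_Y^{xy}=V_0^{xy}$. For $Y=\{x,y,z,t\}$ this follows from Lemma 1 on $\{x,y,z\}$. For $Y=\{x,y,t,t'\}$ it then follows from Lemma 1 on $\{x,y,t\}$. By the same lemma, $V_Y^{tx}$ does not depend on the set $Y\ni t$. Define $V(p)(t)=V_Y^{tx}(p)$. Every pair lies in some such $Y$, so $V$ is a representation. □

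We next build frames from the rankings. A *stream* is an infinite concatenation $w_1w_2\cdots$ of histories. A *date* is a position in it, possibly inside a block. Date $n$ is the end of $w_n$, and date $0$ is the beginning.

An *observer* is a pair $(a,n)$, where $a$ is a history and $n\ge0$ is an integer. She enters at date $n$. From then on her *record* is $a$ followed by the part of the stream since date $n$. The stream is *recurrent* if every observer's record ties each pair at arbitrarily late dates.

**Lemma 3:** *Assume A1, A2, and forward solvability. The observers of a recurrent stream form a frame in which*

(3) *$\succsim_{pq}\,=\,\succsim_a$ whenever the record of $p$ is eventually $a$ followed by the record of $q$.*

**Proof:** Fix a pair $x,y$ and observers $p,q$. Choose a date, after both have entered, at which the record $b$ of $q$ is a tie. Let $\sigma(p,q)$ be the sign of the record $u$ of $p$ at that date.

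If $w$ is any history such that $bw$ is a tie, then by (1) $w$ is a tie and $\sigma(uw)=\sigma(u)$. So $\sigma(p,q)$ does not depend on the date. It can also be read after any continuation $w$ that leaves the stream and returns $q$ to a tie. Define $x\succsim_{pq}y$ iff $\sigma(p,q)\ge0$. Property (3) follows from (1).

If $\sigma(p,q)\ge0$, then $\sigma(uw)\ge\sigma(w)=\sigma(bw)$ for all $w$. Using recurrence for the converse, $\sigma(p,q)\ge0$ iff the sign of $p$'s record is at least that of $q$'s at all late dates. The same holds with the inequalities reversed. Hence $\sigma(q,p)=-\sigma(p,q)$, and $\ge^{xy}$ is transitive.

Finally, consider $x,y,z$. Wait until $q$ has tied each of the three pairs since both observers entered. Forward solvability gives a continuation after which she ties all three at once. On $\{x,y,z\}$, the relation $\succsim_{pq}$ is then the ranking given $p$'s continued record. It is a weak order by A1. □

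Suppose now that $X$ is countable. Let $\Omega_0$ be a countable set of observers containing every $(\varnothing,n)$; as pairs $(a,n)$, these can be named before the stream is chosen. A *task* consists of a list $(x,y,z,t)$ and three members of $\Omega_0$.

Build a stream block by block, taking up each task infinitely often. If the task's observers have entered, use forward solvability to choose the next block so that their records tie $xy$, $yz$, and $zt$, respectively. Otherwise choose any block. Further blocks may be interleaved. We call such a stream *exhaustive* for $\Omega_0$. If it is also recurrent, (3) gives:

(4) For every list, the intersection of any $xy$-, $yz$-, and $zt$-levels that each meet $\Omega_0$ contains $(\varnothing,m)$ for infinitely many $m$.

In particular, $\Omega_0$ is a solvable frame. Moreover, if $V$ represents the frame of all observers, then by (3)

(5) $U(a)=V(a,0)-V(\varnothing,0)$ is a potential.

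### Proof of Theorem 3

Assume (ii). Along any finite or infinite sequence of cases, choose $\mu_i>0$ with $\mu_i/\mu_{i+1}=\delta(c_i,c_{i+1})$. Every stretch of the sequence is ranked by the sum of $\mu_iv(\cdot,c_i)$ over that stretch. This gives A1 and A2.

In the setting of A5, let $\xi_k$ be the sum over $a_k$ in the sequence $ua_1a_2\cdots$. Then $\xi_k^{yz}=(-1)^{k+1}\varepsilon$ for some $\varepsilon>0$. So $\xi_k^{xy}\ge0$ for all $k$, and $\xi_k^{xy}=\xi_k^{xz}+\varepsilon\ge\varepsilon$ for even $k$. The series $\sum_k\xi_k^{xy}$ diverges, which gives A5.

Now assume (i). In Steps 1–3, $X$ and $\mathbb C$ are countable.

**Step 1: A potential exists.**

Let $\Omega_0$ consist of all observers, and take an exhaustive stream. It is recurrent by construction. Its frame is solvable by (4), and nontrivial by (3).

Let $G$ be the group of a list $(x,y,z,t)$, and take $\alpha>e$ and $\beta$ in $G$. By (4) there are $m_{-1}<m_0<m_1<\cdots$ such that the observers $p_k=(\varnothing,m_k)$ satisfy $g^{xy}(p_{-1})=\beta^{-1}$ and, for $k\ge0$,

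$$g^{xy}(p_k)=\alpha^{-k},\qquad g^{yz}(p_k)=\begin{cases}\alpha&k\text{ even},\\ e&k\text{ odd}.\end{cases}$$

The values $g^{xz}(p_k)$, $k\ge0$, form the nonincreasing sequence $\alpha,\alpha^{-1},\alpha^{-1},\alpha^{-3},\alpha^{-3},\dots$.

Let $u$ be the stretch from date $m_{-1}$ to $m_0$, and let $a_k$ be the stretch from $m_{k-1}$ to $m_k$. By (3) these satisfy the premises of A5. Hence $\beta^{-1}>\alpha^{-l}$ for some $l$, that is, $\alpha^l>\beta$. So $G$ is Archimedean. Lemma 2 and (5) give a potential $U$.

**Step 2: For any two potentials $U,U'$ there is $\lambda:\mathbb C\to(0,\infty)$ such that $U'(ac)=\lambda(c)U(ac)$ for every history $a$ and case $c$.**

Extend $ac$ repeatedly to the left, taking up infinitely often each combination of a list and three lengths. If the current history $h$ has suffixes $p_1,p_2,p_3$ of these lengths, write $h=u_ip_i$ and prepend the history that backward solvability provides for $u_1,u_2,u_3$.

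Let $S$ be the set of suffixes of the histories so obtained, including $\varnothing$. Any two members of $S$ have the form $bq$ and $q$. Assign to this ordered pair the ranking $\succsim_b$, and to the opposite pair its reverse. Both $U$ and $U'$ represent this assignment, so it is a frame. It is nontrivial, and it is solvable by construction.

By Lemma 1, $U'=\lambda U$ on $S$. Since $c\in S$ and $U(c)\ne0$, the number $\lambda$ is determined by $c$ alone.

**Step 3: The formula and its uniqueness.**

Apply Step 2 to $U$ and $U_d$, where $d$ is a case, and call the resulting factor $\delta(c,d)$. Then

$$U(acd)=\delta(c,d)\,U(ac)+U(d).$$

With $v(\cdot,c)$ a representative of $U(c)$, iteration gives $(\circ)$.

If $(v',\delta')$ also represents the rankings, its formula $(\circ)$ defines a potential $U'$. Step 2, applied to the history $c$, gives $v'(\cdot,c)=\lambda(c)v(\cdot,c)$ in $E$. Applied to $cd$, it gives $\delta'(c,d)\lambda(c)=\lambda(d)\delta(c,d)$. Conversely, these transformations multiply $(\circ)$ by $\lambda(c_n)$, modulo constants.

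**Step 4: Arbitrary $X$ and $\mathbb C$.**

For each case $c$ fix $x_c\succ_cy_c$, and normalize representations by $v(x_c,c)=1$ and $v(y_c,c)=0$. Call a pair of countable sets $X'\subset X$, $\mathbb C'\subset\mathbb C$ *closed* if the solvability assumption holds within it and $x_c,y_c\in X'$ for all $c\in\mathbb C'$. Adding witnesses in countably many rounds places any pair of countable sets inside a closed one.

By Step 3, each closed pair has exactly one normalized representation. Any two closed pairs lie in a third, so these representations agree where they overlap. Their union is the unique normalized representation on $X$ and $\mathbb C$. □

### Proof of Proposition 4

Let $X=\{1,2,3,4\}$, and give $E$ the norm $\|\xi\|=\max\xi-\min\xi$. Put

$$\xi_0=(1,\tfrac23,\tfrac13,0),\qquad \xi_1=(1,\tfrac34,\tfrac14,0),\qquad d_i=-\xi_i/10 .$$

The cases are the nonzero $\xi\in E$ with $\|\xi\|\le1$, and one extra case $\star$. The *value* of a case $\xi$ is $\xi$. An occurrence of $\star$ has value $\xi_1$ if it is immediately followed by $d_1$, and $\xi_0$ otherwise. Rank given $c_1\cdots c_n$ by the sum of the values with weights $10^{i-n}$. This sum has norm at most $10/9$.

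If a history ends in $\star$, the earlier terms have total norm at most $1/9<1/4$. Its ranking is therefore $1\succ2\succ3\succ4$, whichever of the two values is used for the last case. Hence every stretch of a longer sequence is ranked by the sum of its values within that sequence, with weights $10^i$. Axioms A1, A2, and A5 follow as in the proof of Theorem 3.

For forward solvability, append $\xi_0$, and then the vector that cancels the three relevant differences. That vector has norm at most $1/3$, and is omitted if it is zero.

The histories $\star d_0$, $\star d_1$, and $\xi_0d_0$ tie all eventualities. Under $(\circ)$, the columns of $\xi_0$ and $d_1$ would therefore be multiples, in $E$, of the column of $\star$. The ranking given $\xi_0d_1$ would then be either strict or a complete tie. In fact it is $3\succ1\approx4\succ2$. □

### Proof of Theorem 5

A *cell* is the set of duration vectors for a fixed finite sequence of regimes. Any two histories lie in a common cell, since durations may be zero. A function of histories is called *continuous* if it is continuous on every cell.

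Formula $(*)$ defines a continuous $U$ satisfying

$$(6)\qquad U(ab)=\lambda(b)U(a)+U(b),$$

where $\lambda(b)=\exp(-\int r(b(s))\,ds)$. So (ii) implies (i). If $r\ge0$ and $U^{xy}(u)>0$, then (6) gives $U^{xy}(wu^l)\ge\lambda(u)^l\,[U^{xy}(w)+l\,U^{xy}(u)]$. This proves the assertion about A3(F) in Section 3.1.

Now assume (i). Until the last paragraph of the proof, $X$ and $\mathbb C$ are finite.

**Step 1: Forward solvability holds.**

We first note a uniform version of A3(F).

(7) Let $K$ be a compact subset of a cell, and let all spells of $c$ of positive length rank $x$ above $y$. Then, for all large $\tau$, $x\succ_{ac^\tau}y$ for every $a\in K$.

Indeed, the sets $\{a\in K:x\succ_{ac^\tau}y\}$ are open by A6, increase with $\tau$ by A2, and cover $K$ by A3(F).

Fix a list, and number the pairs $xy,yz,zt$ as $1,2,3$. For $\epsilon\in\{0,1\}^3$, A4′ provides a regime $c_\epsilon$ whose sign on pair $i$ is $1$ if $\epsilon_i=1$ and $-1$ otherwise. For $\theta\in[0,1]^3$ and $N>0$, let $\pi_N(\theta)$ consist of one spell of each $c_\epsilon$, in a fixed order, with durations

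$$N\prod_{i:\epsilon_i=1}\theta_i\prod_{i:\epsilon_i=0}(1-\theta_i).$$

These sum to $N$. On the face $\theta_i=1$, only the four regimes with sign $1$ on pair $i$ occur. On the face $\theta_i=0$, only the other four occur.

Let $u_1,u_2,u_3$ be given. Suppose that $\theta_i=1$ and that $u_i\pi_N(\theta)$ has nonpositive sign on pair $i$. By A2, so does $u_i$ followed by any initial part of $\pi_N(\theta)$. Then (7) bounds the length of the first of the four spells. That length now lies in a compact set, so (7) bounds the second, and then the third and the fourth. The bounds do not depend on $N$ or $\theta$.

Consequently, for large $N$, the sign of $u_i\pi_N(\theta)$ on pair $i$ is $1$ throughout the face $\theta_i=1$. Likewise it is $-1$ throughout the face $\theta_i=0$. Let $F_i(\theta)$ be the distance from $\theta$ to the closed set where this sign is nonpositive, minus the distance to the closed set where it is nonnegative. Then $F_i$ is continuous and has the same sign. The Poincaré–Miranda theorem gives a $\theta$ at which all three signs vanish.

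**Step 2: A continuous potential exists.**

Let $\Omega_0$ consist of the observers $(a,n)$ for which $a$ has rational durations. Build a stream that is exhaustive for $\Omega_0$, interleaving further tasks, each infinitely often. Such a task specifies an entry date, a cell, an integer bound on durations, and an ordered pair $(x,y)$. Once that date has passed, we use (7) to append a spell after which all the observers so described rank $x$ above $y$.

Every observer then switches infinitely often between $x\succ y$ and $y\succ x$. By A6 she passes through a tie each time. So the stream is recurrent, and Lemma 3 applies.

Let $L^{xy}$ be the ordered set of $xy$-levels of all observers. For fixed $n$, the map from $a$ to the level of $(a,n)$ is continuous on each cell. This is because the comparison of $(a,n)$ with a fixed observer $q$ is given by $\sigma^{xy}(aw)$, where $w$ is a fixed stretch ending at a tie of $q$.

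The observers $(a,n)$ and $(aw_{n+1},n+1)$ have the same levels. Hence any two levels lie in the image of one cell, and $L^{xy}$ is connected. The levels that meet $\Omega_0$ are dense in it, and by (3) it has no endpoints. It is therefore order-isomorphic to $\mathbb R$.

**Claim 4:** *For every list $(x,y,z,t)$, the group $G$ that Lemma 2 assigns to the frame $\Omega_0$ is Archimedean.*

**Proof:** The maps $g$ identify $G$ with a dense subset of each of $L^{xy}$, $L^{yz}$, and $L^{xz}$. Suppose that $\alpha>e$ has bounded powers. Let $q=(b,n)$ be an observer whose $xy$-level is $\ell=\sup_l\alpha^l$.

Consider the observers $(\pi_1(\theta_1,\theta_2,0)\,b,\,n)$. By (3), their $xy$-levels are below that of $q$ when $\theta_1=0$ and above it when $\theta_1=1$. The same is true of their $yz$-levels and $\theta_2$. By compactness and the Poincaré–Miranda theorem, every $yz$-level close enough to that of $q$ is attained by an observer with $xy$-level $\ell$.

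Choose two such levels $\beta_1,\beta_2\in G$ with $\beta_1<\beta_2<\alpha\beta_1$, attained by $q_1,q_2$. Then $q_2>^{xz}q_1$, so some $\gamma\in G$ lies strictly between their $xz$-levels. For $i=1,2$, take a point of $\Omega_0$ with $xy$-level $\gamma\beta_i^{-1}$ and $yz$-level $\beta_i$. Its $xz$-level is $\gamma$. Comparing it with $q_i$ gives

$$\gamma\beta_2^{-1}<\ell<\gamma\beta_1^{-1}.$$

So $\gamma\beta_2^{-1}<\alpha^l$ for some $l$. But then $\gamma\beta_1^{-1}=(\gamma\beta_2^{-1})(\beta_2\beta_1^{-1})<\alpha^{l+1}<\ell$, a contradiction. □

By Lemma 2, $\Omega_0$ has a representation $V$. By Lemma 1 the range of $V^{xy}$ is a nonzero subgroup of $\mathbb R$. It is densely ordered, and hence dense in $\mathbb R$. So $V^{xy}$ extends to an increasing homeomorphism of $L^{xy}$ onto $\mathbb R$, and is thereby defined for all observers.

Suppose that $V^{xy}(p)+V^{yz}(p)<V^{xz}(p)$ for some observer $p$. Choose $q\in\Omega_0$ whose first two coordinates are slightly larger than those of $p$. Then $x\succ_{qp}y\succ_{qp}z\succ_{qp}x$, which is impossible. The opposite inequality is excluded in the same way. So $V$ represents the frame of all observers, and the potential (5) is continuous.

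**Step 3: Any two continuous potentials $U,U'$ satisfy $U'=\lambda U$ for some $\lambda>0$.**

Fix a list $(x,y,z,t)$ and a history $h$ of length $T$. Let $h_s$ be its suffix of length $s$. Put $Q(s)=(U^{xy}(h_s),U^{yz}(h_s))$, and define $Q'$ from $U'$ likewise.

Prepending $\pi_1(\theta_1,\theta_2,0)$ to a history $b$ changes $(U^{xy},U^{yz})$ by a vector whose $i$-th coordinate is negative when $\theta_i=0$ and positive when $\theta_i=1$. Let $b$ range over the suffixes of $h$ preceded by at most three such blocks. By compactness, these changes on the faces exceed some $\eta>0$ in absolute value. The Poincaré–Miranda theorem then gives:

(8) Starting from any suffix of $h$, we can prepend four blocks that make any four prescribed successive changes in $(U^{xy},U^{yz})$, each at most $\eta$ in absolute value in each coordinate.

Call $J=[s_0,s_1]$ *small* if the two coordinates of $Q$ range on $J$ over intervals $A$ and $B$ of length at most $\eta$.

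**Claim 5:** *If $J$ is small, then $Q'-\lambda_JQ$ is constant on $J$ for some $\lambda_J>0$.*

**Proof:** For each pair of eventualities, $U$ and $U'$ order the suffixes of any one history in the same way. So on $J$ we have $Q'=(\varphi(Q_1),\psi(Q_2))$, with $\varphi$ and $\psi$ strictly increasing on $A$ and $B$.

Let $\alpha,\alpha+\rho,\alpha',\alpha'+\rho\in A$ and $\beta\in B$. By (8), extend $h_{s_1}$ to a history with four further suffixes at which $(U^{xy},U^{yz})$ equals

$$(\alpha+\rho,\beta),\quad(\alpha,\beta+\rho),\quad(\alpha'+\rho,\beta),\quad(\alpha',\beta+\rho).$$

The second and fourth have the same $U^{yz}$, and hence a common value $\kappa$ of $U'^{yz}$. The first two have the same $U^{xz}$, and hence the same $U'^{xz}$. So do the last two. Therefore

$$\varphi(\alpha+\rho)-\varphi(\alpha)=\kappa-\psi(\beta)=\varphi(\alpha'+\rho)-\varphi(\alpha').$$

Thus $\varphi$ is monotone and preserves midpoints, so it is affine. By symmetry, so is $\psi$. If both intervals are nondegenerate, choose $\rho>0$ and $\beta$ with $\beta+\rho\in B$. Then $\kappa=\psi(\beta+\rho)$, and the slopes agree. □

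Now fix a regime $c$ whose spells rank $x$ above $y$, and take $h=ac^\tau$ with $\tau>0$. Claim 5 gives $Q'=\lambda Q$ near $s=0$, where

$$\lambda=\lim_{s\downarrow0}U'^{xy}(c^s)/U^{xy}(c^s)$$

does not depend on $a$ or $\tau$. Let $[0,s^*]$ be the largest initial interval on which $Q'=\lambda Q$.

Suppose that $s^*<T$. Since $Q$ is continuous and not constant on $[0,s^*]$, there is a small interval $J=[s_0,s_1]$ with $s_0<s^*<s_1$ such that $Q$ is not constant on $[s_0,s^*]$. Then $\lambda_J=\lambda$ and the equality extends to $s_1$, a contradiction.

Hence $U'(ac^\tau)=\lambda U(ac^\tau)$ on $\{x,y,z\}$. Letting $\tau\to0$ gives $U'(a)=\lambda U(a)$ there, for every $a$. Triples that share a pair have the same factor, so all triples do.

**Step 4: The formula and its uniqueness.**

Applying Step 3 to $U$ and $U_b$ gives (6), with some $\lambda(b)>0$. Since $U$ is continuous and not identically zero, (6) shows that $\lambda$ is continuous and that $\lambda(bb')=\lambda(b)\lambda(b')$. Hence $\lambda(c^\tau)=\exp(-r(c)\tau)$ for some real $r(c)$, and

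$$U(c^{\tau+s})=\exp(-r(c)s)\,U(c^\tau)+U(c^s).$$

If $r(c)=0$, this is Cauchy's equation. Otherwise, exchanging $s$ and $\tau$ shows that $U(c^\tau)/(1-\exp(-r(c)\tau))$ does not depend on $\tau>0$. In both cases there is a vector $v(\cdot,c)$ with

$$U(c^\tau)=v(\cdot,c)\int_0^\tau\exp(-r(c)s)\,ds .$$

Together with (6), this is $(*)$.

Any representation $(*)$ is a continuous potential, and so equals $U$ up to a positive factor. It follows from (6) that $r$ is unique, and then that $v$ is unique as stated.

Finally, let $X$ and $\mathbb C$ be arbitrary. Fix a regime $c_0$ whose spells rank $x_0$ above $y_0$, and normalize by $v(y_0,\cdot)=0$ and $v(x_0,c_0)=1$. Any finitely many eventualities and regimes lie in finite sets that contain $x_0,y_0,c_0$ and satisfy the hypotheses. Each such pair of sets has exactly one normalized representation. These are compatible, and their union is the required one. □

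### Proof of Proposition 6

Let $X=\{x,y\}$ and $\mathbb C=\{c,d\}$. A real state $\zeta$ starts at $0$. Under $c$ it rises, at speed $2$ while negative and at speed $1$ otherwise. Under $d$ it falls, at speed $2$ while positive and at speed $1$ otherwise. Let $x\succsim_hy$ iff the final state is nonnegative, and $y\succsim_hx$ iff it is nonpositive.

Each history $u$ acts on the state by a strictly increasing, 1-Lipschitz map $f_u$, which depends continuously on the durations. This gives A1, A2, and A6, and A4′ is clear. If $f_u(0)>0$, then $f_u(\zeta)\ge\zeta+f_u(0)$ for $\zeta\le0$. This and its mirror image give A3(F).

The histories $c^{2\tau}d^\tau$ and $d^{2\tau}c^\tau$ are ties for all $\tau$. Under $(*)$, dividing by $\tau$ and letting $\tau\to0$ would give

$$2v^{xy}(c)+v^{xy}(d)=0=2v^{xy}(d)+v^{xy}(c),$$

where $v^{xy}=v(x,\cdot)-v(y,\cdot)$. Then $v^{xy}(c)=0$, although spells of $c$ rank $x$ strictly above $y$. □
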